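\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\NN}{{\mathbb N}}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\CC}{{\mathbb C}}
\newcommand{\aS}{{\mathcal S}^{\downarrow}}
\newcommand{\mH}{{\mathcal H}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\cT}{{\mathcal T}}
\newcommand{\Gin}{\mathfrak{G}}
\newcommand{\fr}{\mathfrak{r}}
\newcommand{\1}{{\bf 1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\tvp}{\widetilde{\varphi}}

\title[Local increments of Bayesian estimators]{Local increments of Bayesian
estimators characterize the entropy and the Poisson-Dirichlet process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We sample from a population whose proportions of species follow a prior with no
bound on the number of species, and we consider the posterior mean $Z_n$ of a
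nonconstant integrable function of the proportions after $n$ observations. For
the Shannon entropy under the Poisson-Dirichlet process of parameters
$(\alpha,\theta)$, it is known that the one-step difference of $(\theta+n)Z_n$
depends only on $n$ and on the abundance of the species just observed. We prove
the converse, with no further condition on the prior or on the function: this
property forces the prior to be a Poisson-Dirichlet process and the function to
be the Shannon entropy, up to an affine map. When $\theta+n$ is replaced by a
rising factorial, the generalized Gini indexes are characterized in the same
way. When the weight is arbitrary, under a moment condition on the prior and a
transfer condition on samples of sizes two and four, the solutions are exactly
the Tsallis entropies of real order $q>\alpha$ under the Poisson-Dirichlet
processes. The proofs extend the martingale equation to samples with
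non-integer abundances.
\end{abstract}

\maketitle

\noindent {\bf AMS Classification Number:} 60G09, 62E10, 62B10, 94A17

\section{Introduction}
\label{sec1}

A Bayesian study of the diversity of a population with unknown species requires
two choices: an index of diversity, and a prior on the proportions of the
species. The usual indexes are the Shannon entropy, the Gini index, and the
family of Tsallis entropies which contains both, see \cite{patil, tsallis}. The
usual prior is the two parameter Poisson-Dirichlet process PDP$(\alpha,\theta)$
of \cite{pitmanyor}. Under this prior the posterior mean of the entropy was
obtained in \cite{archer}. The Tsallis entropies of integer order were treated
in \cite{cerquetti} for all Gibbs priors, and in \cite{bissiri} the PDP
estimator of the Gini index is written as a convex combination of the prior mean
and the unbiased estimator.

\medskip

We start from an identity of Mart\'inez and Santib\'a\~nez
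\cite{santibanez}. Let $Z_n$ be the PDP posterior mean of the entropy after $n$
observations, let $N_n$ be the number of these observations which belong to the
species of the last one, and let $\psi$ be the digamma function. Then
\begin{equation}
\label{intro}
(\theta+n)Z_n-(\theta+n-1)Z_{n-1}=\psi(\theta+n)-\psi(N_n-\alpha).
\end{equation}
So the estimator is updated without looking at the other species, not even at
how many they are. Mart\'inez \cite{martinez} obtained identities of the same
shape for the generalized Gini indexes, with rising factorials as weights. He
used them to show that the Bayesian estimators evolve like the plug-in ones, and
in particular that both detect the times of discovery of new species. In
\cite{martinez} the statements on plug-in estimators hold for every exchangeable
partition, while the Bayesian ones are proved for the PDP and for these
indexes. We show that identities of this shape hold nowhere else.

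\medskip

To be more precise: let $P$ be a prior on the ranked proportions under which the
number of species is not bounded, let $G$ be a nonconstant $P$-integrable
function, and let $Z_n$ be its posterior mean. We say that $(Z_n)$ has
\emph{local increments} for the weight $c$ if $c(n)Z_n-c(n-1)Z_{n-1}$ is some
function of $n$ and $N_n$. Our first main result is Theorem \ref{thm1} in
Section \ref{sec3.3}. It states that local increments for the weight $\theta+n$
force $P$ to be a PDP$(\alpha,\theta)$ and $G$ to be an affine function of the
Shannon entropy. For the weight $\prod_{r=0}^{\kappa}(\theta+n+r)$ the same
holds with the Gini index of parameter $\kappa\in\NN$. We do not assume that
$P$ is of Gibbs type, or has densities or regular tails, nor that $G$ is
continuous or is a sum over the species.

\medskip

In Theorem \ref{thm2} the weight is also unknown. There we ask for a moment
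condition on $P$, and that the estimator ranks $(1,1)$ above $(2)$ and $(2,2)$
above $(3,1)$, as a measure of diversity should. Up to affine maps, the
solutions form a family with three parameters: $P$ is a PDP$(\alpha,\theta)$ and
$G$ is the Tsallis entropy of some real order $q>\alpha$.

\medskip

The PDP has been characterized through its prediction rule \cite{zabell,
bacallado}, through size-biased permutation \cite{pitmanisbp}, and through the
deletion of a class \cite{ghp}. These results prescribe the form of a whole
conditional law, whereas we constrain a single conditional mean at each sample
size. In this respect we are closer to the characterization of conjugate priors
by a linear posterior mean due to Diaconis and Ylvisaker \cite{diaconis}. But
there the estimated parameter and the statistic are given in advance, and here
both must be found. On the other hand, the axiomatic characterizations of
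entropy, see \cite{aczel}, do not involve a prior. We know of no earlier
condition that determines the index and the prior at once.

\medskip

In Section \ref{sec2} we define the probability of a sample with real
abundances. Section \ref{sec3} contains the computations for the PDP and the
statements of the theorems. In Section \ref{sec4} we extend the martingale
equation of $(Z_n)$ to real abundances and we condition on species whose
abundance tends to a critical value, smaller than one. In the limit they
increase the sample size but leave no trace on later increments. This gives a
family of shifted martingale equations, from which Theorem \ref{thm2} follows.
In Section \ref{sec5} we remove the moment and transfer conditions for the
weights of \cite{martinez}. The main tool there is a graded Lie algebra of
identities satisfied by the prior, whose homogeneous components have dimension
at most two.

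\section{Exchangeable partitions}
\label{sec2}

Let $\aS$ be the set of nonincreasing sequences $s=(s(i):i\in\NN)$ of
nonnegative numbers with sum $1$, and let $P$ be a probability measure on it. We
always assume that the number of species is not bounded:
\begin{equation}
\label{unb}
P(s(k)>0)>0\quad\hbox{for all }k\in\NN.
\end{equation}
Given $S\sim P$, the individuals independently belong to species $i$ with
probability $S(i)$. The vector $\pi^n$ lists, in order of appearance, the
abundances of the species found among the first $n$ individuals. Its entry
corresponding to the species of the $n$-th individual is $N_n$.

\medskip

A \emph{sample} is a vector $\lambda=(\lambda_1,\dots,\lambda_k)$ of positive
integers, and a \emph{real sample} is a vector of positive real numbers. Its
size is $|\lambda|=\sum_j\lambda_j$. We write $\lambda+e_j$ for the result of
adding $1$ to the $j$-th entry, $(\lambda,\nu)$ for a concatenation, and
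$a\1^m$ for the vector with $m$ entries equal to $a$. For $G\in L^1(P)$ put
$$
M_\lambda(s)=\sum_{i_1,\dots,i_k}\prod_{j=1}^k s(i_j)^{\lambda_j},\qquad
\vp(\lambda)=E_P(M_\lambda),\qquad \tvp(\lambda)=E_P(GM_\lambda),
$$
where the sum runs over distinct indexes of positive mass, and $M_\emptyset=1$.
On samples, $\vp$ is the exchangeable partition probability function, which
determines $P$, see \cite{kingman, pitmanbook}. The functions $\vp$ and $\tvp$
are symmetric, they are bounded and continuous on
$\{\Re\lambda_j\ge1\ \forall j\}$, and they are holomorphic in the entries with
real part larger than $1$. By (\ref{unb}), $\vp>0$ on real samples. Since
$\sum_is(i)=1$,
\begin{equation}
\label{add}
\vp(\lambda)=\sum_j\vp(\lambda+e_j)+\vp(\lambda,1),
\end{equation}
and $\tvp$ satisfies the same relation. We set
$$
p_j(\lambda)=\vp(\lambda+e_j)/\vp(\lambda),\qquad
Z(\lambda)=\tvp(\lambda)/\vp(\lambda).
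$$
Then $Z_n=Z(\pi^n)$ is the posterior mean of $G$. It is a martingale which
converges to $G(S)$ a.s., see Section 3.1 of \cite{martinez}.

\medskip

Entries smaller than $1$ are controlled by $\zeta(a)=\sum_i s(i)^a$, $a>0$.
Define $\alpha_0=0$ and
$$
\alpha_m=\inf\{a>0:E_P(\zeta(a)^m)<\infty\},\qquad m\in\NN .
$$
For $0<a\le 1$ one has $\zeta(a)\ge1$, so
$0\le\alpha_1\le\alpha_2\le\dots\le1$. Also, for these $a$,
\begin{equation}
\label{zeta}
\zeta(a)^m-\binom m2\zeta(a)^{m-1}\le M_{a\1^m}\le\zeta(a)^m,\qquad
M_{a\1^m+e_1}\le\zeta(a)^{m-1}.
\end{equation}
Since $|M_\lambda|\le\prod_j\zeta(\Re\lambda_j)$, the function $\vp$ is
holomorphic in $m$ of its entries on $\{\Re\lambda_j>\alpha_m\}$, when the other
entries are at least $1$.

\medskip

We call $P$ \emph{regular} if the interval $\{a>0:E_P(\zeta(a))<\infty\}$ is
open and $\zeta(a)$ has moments of all orders for each $a$ in it. The
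PDP$(\alpha,\theta)$ is regular, with interval $(\alpha,\infty)$. So is any prior
with a bounded density with respect to it, such as a normalized generalized
gamma process, and any prior whose number of species has moments of all orders.

\medskip

To pass from integer to real entries we use the following class. Let $\cN$ be
the set of functions which, on some half-plane $\Re z>R$, are quotients of
bounded holomorphic functions. Two of them are identified when they agree on a
half-plane, and a function of a real variable is said to be in $\cN$ when it
agrees with an element of $\cN$ for large arguments. The set $\cN$ is a field, it
contains the polynomials, and it is stable under real translations. A locally
finite set $T\subset[1,\infty)$ is \emph{thin} if $\sum_{t\in T}1/t<\infty$, and
\emph{thick} otherwise.

\begin{lemma}
\label{lemN}
{\rm (i)} The large real zeros and poles of a nonzero element of $\cN$ form a
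thin set. So, two elements of $\cN$ which agree on a thick set are equal.

{\rm (ii)} An element of $\cN$ with a real period is constant.

{\rm (iii)} A bounded holomorphic function on $\{\Re z>R\}^k$ which vanishes at
the integer points is zero.
\end{lemma}

\begin{proof}
Part (i) is the Blaschke condition in a half-plane, see Chapter 11 of
\cite{duren}. Part (ii) follows because arithmetic progressions are thick, and
(iii) follows by applying (i) to one variable at a time.
\end{proof}

A function is called meromorphic on an interval if it is locally a quotient of
real analytic functions. We write $\Delta g(a)=g(a+1)-g(a)$ and
$(x)_q=\Gamma(x+q)/\Gamma(x)$, which is a polynomial in $x$ when $q\in\NN$.

\section{Local increments and the Poisson-Dirichlet Process}
\label{sec3}

\subsection{Local increments}
\label{sec3.1}

A \emph{weight} is a sequence $c(n)>0$, $n\in\NN$, which tends to infinity. The
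estimator $(Z_n)$ has \emph{local increments} for $c$ if there is a function
$\Phi$ such that a.s.
\begin{equation}
\label{local}
c(n)Z_n-c(n-1)Z_{n-1}=\Phi(n,N_n),\qquad n\ge2 .
\end{equation}
Equivalently, the one-step difference of the process $c(n)(Z(\1^n)-Z_n)$
studied in Section 5.3 of \cite{martinez} depends only on $n$ and $N_n$.

\begin{lemma}
\label{lemadd}
Assume (\ref{local}). There are sequences $\beta$ and $f$, with $f(0)=f(1)=0$,
such that every sample $\lambda$ of size $n\ge1$ satisfies
\begin{equation}
\label{sum}
c(n)Z(\lambda)=\beta(n)-F(\lambda),\quad\hbox{where }
F(\lambda)=\sum_jf(\lambda_j).
\end{equation}
With $w=\Delta f$ one has
\begin{equation}
\label{mart0}
\sum_jw(\lambda_j)p_j(\lambda)
=\frac{\Delta c(n)}{c(n)}\big(F(\lambda)-\beta(n)\big)+\Delta\beta(n).
\end{equation}
If $G$ is not a.s. constant, then $w(1)\ne0$.
\end{lemma}

\begin{proof}
Let $|\lambda|=n$ and $\lambda_j=a$. The two paths from $\lambda$ to
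$(\lambda+e_j,1)$ have positive probability, so
$$
\Phi(n+1,a+1)+\Phi(n+2,1)=\Phi(n+1,1)+\Phi(n+2,a+1).
$$
Hence $w(a)=\Phi(n+1,1)-\Phi(n+1,a+1)$ does not depend on $n\ge a$. Put $w(0)=0$
and $f(a)=\sum_{i<a}w(i)$. Summing (\ref{local}) gives (\ref{sum}), and
(\ref{mart0}) is the martingale property of $(Z_n)$.

Suppose $w(1)=0$. Subtracting (\ref{mart0}) at $\1^n$ from (\ref{mart0}) at the
sample $(n)$ gives $w(n)p_1(n)=f(n)\Delta c(n)/c(n)$. So $f=0$ by induction.
Then $Z_n$ is deterministic, and so is its limit $G$.
\end{proof}

\subsection{Bayesian posterior means for the PDP}
\label{sec3.2}

The Tsallis entropy of order $q>0$ is
$$
\mH_q(s)=\frac{1-\sum_is(i)^q}{q-1}\ \hbox{ if }q\ne1,\qquad
\mH_1(s)=-\sum_is(i)\log s(i).
$$
Thus $\mH_1$ is the Shannon entropy, and the generalized Gini index of
\cite{martinez} is $\Gin^{(\kappa)}=\kappa\mH_{\kappa+1}$. Put $\psi_1=\psi$ and
$\psi_q(x)=\frac{q}{q-1}(x)_{q-1}$ for $q\neq1$. The next result is due to
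\cite{santibanez} for $q=1$ and to \cite{martinez} for the other integers. The
computation for real $q$ is the same.

\begin{proposition}
\label{propPDP}
Let $P$ be the PDP$(\alpha,\theta)$, with $0\le\alpha<1$ and $\theta>-\alpha$,
and let $G=\mH_q$ with $q>\alpha$. Then (\ref{local}) holds with
$c(n)=(\theta+n)_q$ and $\Phi(n,j)=\psi_q(\theta+n)-\psi_q(j-\alpha)$.
\end{proposition}

\begin{proof}
The case $q=1$ is (\ref{intro}), so let $q\ne1$. By Corollary 20 in
\cite{pitman1996}, given $\pi^n=\lambda$ the proportions are distributed as
$(x_1,\dots,x_k,x_{k+1}S')$, where $x$ is
Dirichlet$(\lambda_1-\alpha,\dots,\lambda_k-\alpha,\theta+\alpha k)$ and $S'$ is
an independent PDP$(\alpha,\theta+\alpha k)$. A size-biased pick from $S'$ is
Beta$(1-\alpha,\theta+\alpha k+\alpha)$. Taking moments of Beta laws we get
$$
(\theta+n)_q\,E(\zeta(q)\,|\,\pi^n=\lambda)
=\sum_j(\lambda_j-\alpha)_q+(\theta+\alpha k)(1-\alpha)_{q-1}.
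$$
It remains to use $(x)_q-(x-1)_q=q(x)_{q-1}$ and, at the discovery of a species,
$(1-\alpha)_q+\alpha(1-\alpha)_{q-1}=q(1-\alpha)_{q-1}$.
\end{proof}

In this example, the function $w$ of Lemma \ref{lemadd} is a positive multiple of
$$
w^\circ(a)=\frac{\psi_q(a+1-\alpha)-\psi_q(1-\alpha)}
{\psi_q(2-\alpha)-\psi_q(1-\alpha)},\qquad a=0,1,2,\dots
$$
This sequence is strictly increasing because
$\Delta\psi_q(x)=q\Gamma(x+q-1)/\Gamma(x+1)>0$ for $x\ge1-\alpha$. Moreover
$x\psi_q(x+1)-(x+q-1)\psi_q(x)$ does not depend on $x$. So
$(a+1-\alpha)w^\circ(a+1)-(a-\alpha+q)w^\circ(a)$ equals its value $1-\alpha$ at
$a=0$. By summing, and with $f^\circ(a)=\sum_{i<a}w^\circ(i)$,
\begin{equation}
\label{wcirc}
(a-\alpha)w^\circ(a)=qf^\circ(a)+(1-\alpha)a .
\end{equation}

\subsection{The characterization}
\label{sec3.3}

\begin{theorem}
\label{thm1}
Let $P$ satisfy (\ref{unb}) and let $G\in L^1(P)$ be not a.s. constant. Let
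$q\in\NN$ and $\theta>-1$. Then $(Z_n)$ has local increments for the weight
$$
c(n)=(\theta+n)(\theta+n+1)\cdots(\theta+n+q-1)
$$
if and only if $P$ is the PDP$(\alpha,\theta)$ for some $\alpha\in[0,1)$ with
$\theta>-\alpha$, and $G=C_0+C_1\mH_q$ $P$-a.s. for some constants $C_0$ and
$C_1\ne0$.
\end{theorem}

\begin{theorem}
\label{thm2}
Let $P$ be regular and satisfy (\ref{unb}), and let $G\in L^1(P)$ be such that
\begin{equation}
\label{transfer}
Z(1,1)>Z(2)\quad\hbox{and}\quad Z(2,2)>Z(3,1).
\end{equation}
Then $(Z_n)$ has local increments for some weight $c$ if and only if $P$ is a
PDP$(\alpha,\theta)$, with $0\le\alpha<1$ and $\theta>-\alpha$, and
$G=C_0+C_1\mH_q$ $P$-a.s. for some real $q>\alpha$, $C_0$ and $C_1>0$. In that
case $c(n)$ is proportional to $(\theta+n)_q$ for $n\ge2$.
\end{theorem}

In both theorems the sufficiency is Proposition \ref{propPDP}. For the
necessity we assume from now on that (\ref{local}) holds and that $G$ is not
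constant. Multiplying $G$ by a constant, we take
$$
w(1)=f(2)=1 .
$$
By (\ref{sum}), condition (\ref{transfer}) says that this constant is positive
and that $w(2)>1$.

\section{Martingale characterization}
\label{sec4}

\subsection{Samples with real abundances}
\label{sec4.1}

\begin{proposition}
\label{propreal}
The sequence $f$ extends to a continuous function on $[1,\infty)$, analytic on
$(1,\infty)$, with the following property. Extend $w=\Delta f$ and $F$
accordingly. There are meromorphic functions $\sigma\not\equiv0$ and $V$ on
$(3,\infty)$, each pole of $V$ being a pole of $\sigma$, such that
\begin{equation}
\label{mart}
\sigma(n)\sum_jw(\lambda_j)p_j(\lambda)=F(\lambda)-V(n)
\end{equation}
for every real sample with entries at least $1$ whose size $n>3$ is not a pole.
Moreover:

{\rm (a)} At the integers $n\ge4$ which are not poles, $\sigma=c/\Delta c$ and
$V=\beta-\sigma\Delta\beta$.

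{\rm (b)} The functions $\sigma$, $w$ and $V(\cdot+\tau)-V$, $\tau>0$, are in
$\cN$. If $V(\cdot+\tau)-V$ is constant for one $\tau>0$, then $V$ is affine.

{\rm (c)} If $\sigma$ and $V$ are affine, (\ref{mart}) holds for all samples of
size $n\ge1$.

{\rm (d)} The function $f$ extends meromorphically to $(\alpha_1,\infty)$. It is
bounded on $(\alpha_1,1]$ if $\sigma$ is finite and positive on $[4,\infty)$. Let
$\lambda=(a+i_1,\dots,a+i_m,\mu)$, where the $i_j\ge0$ are integers and $\mu$ is a
sample, possibly empty. Then (\ref{mart}) is an identity between meromorphic
functions of $a$ on the interval where $a>\alpha_m$ and $|\lambda|>3$.
\end{proposition}

\begin{proof}
Put $r(z)=Z(1,1,z-2)-Z(2,z-2)$ for $\Re z>3$. It belongs to $\cN$, and
$r(n)=1/c(n)$ at the integers. Put also
$$
I(a,b;\nu)=Z(a,b,\nu)-Z(a+b,\nu),
$$
where $\nu$ may be empty. For integer entries and total size $n$, this equals
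$(f(a+b)-f(a)-f(b))/c(n)$. So the relation
$$
I(a,b;\nu)\,r(a+b+z)=I(a,b;z)\,r(a+b+|\nu|)
$$
holds when all the variables are integers larger than $2$. We clear denominators
and apply Lemma \ref{lemN}(iii). By analyticity and continuity the relation
then holds for all real $a,b,\nu_j\ge1$ and $z>1$ with $a+b+|\nu|>3$. Therefore
\begin{equation}
\label{merge}
I(a,b;\nu)=r(a+b+|\nu|)\,J(a,b),
\end{equation}
where $J(a,b)=I(a,b;z)/r(a+b+z)$ for any $z>1$ at which the denominator is not
zero. The function $J$ is symmetric, continuous on $[1,\infty)^2$ and analytic
in the interior. We merge three entries $a,b,b'$ in two different orders, in
the presence of a fourth entry chosen so that $r\ne0$. This gives
\begin{equation}
\label{cocycle}
J(a,b)+J(a+b,b')=J(a,b+b')+J(b,b').
\end{equation}

Let us solve (\ref{cocycle}). Differentiating in $a$ and $b'$ gives
$\partial_1\partial_2J(a+b,b')=\partial_1\partial_2J(a,b+b')$. By analyticity,
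$\partial_1\partial_2J(a,b)=g''(a+b)$ for some analytic function $g$ on
$(2,\infty)$. So, for $a,b>2$, the symmetric function $J(a,b)-g(a+b)+g(a)+g(b)$
has the form $u(a)+u(b)$. Now (\ref{cocycle}) gives $u(a+b)=u(b+b')$, so $u$ is
constant, and after adding a constant to $g$ it is zero. Extend $g$ to
$[1,\infty)$ by $g(a)=g(a+3)-g(3)-J(a,3)$. The identity
$J(a,b)=g(a+b)-g(a)-g(b)$ persists by analyticity and continuity. Finally add a
multiple of $a$ to get $g(1)=0$. Then $\Delta g(a)=J(a,1)=w(a)$ at the integers,
so $g$ extends $f$, and we call it $f$.

By merging the entries of $\lambda$ one at a time, (\ref{merge}) gives
$Z(\lambda)=h(n)-r(n)F(\lambda)$, where $h(n)=Z(n)+r(n)f(n)$. Relation
(\ref{add}) for $\vp$ and $\tvp$ then reads
$$
r(n+1)\sum_jw(\lambda_j)p_j(\lambda)=-\Delta r(n)F(\lambda)+\Delta h(n).
$$
Since $c(n)\to\infty$, one has $\Delta r\not\equiv0$. So (\ref{mart}) and (a)
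hold with $\sigma(n)=-r(n+1)/\Delta r(n)$ and $V=\Delta h/\Delta r$. Equation
(\ref{mart}) for one entry shows that $V$ is finite where $\sigma$ is.

\smallskip

(b) It is clear that $\sigma$ and $w(a)=I(a,1;2)/r(a+3)$ are in $\cN$. For
$\tau\ge1$ we subtract the equations (\ref{mart}) for $(t)$ and $(t,\tau)$. The
term $f(t)$ cancels, and so $V(t+\tau)-V(t)$ is in $\cN$. For smaller $\tau$
combine the steps $\tau+1$ and $1$. If the difference of step $\tau$ is constant,
then the difference of any other step has period $\tau$, so it is constant by
Lemma \ref{lemN}(ii). Hence $V'$ is constant.

\smallskip

(c) Both sides of (\ref{mart}) are now analytic in $\lambda_1\in(1,\infty)$ and
continuous at $1$, and they agree for large $\lambda_1$.

\smallskip

(d) Fix an integer $N\ge4$ with $\Delta c(N+2)>0$. For $\lambda=(a,N)$, equation
(\ref{mart}) is
$$
f(a)(1+\sigma p_1)=\sigma\big(f(a+1)p_1+w(N)p_2\big)+V-f(N),
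$$
where $\sigma$ and $V$ are evaluated at $a+N$. Apart from $f(a)$, all the terms
are meromorphic on $(\alpha_1,\infty)$, and $1+\sigma p_1>0$ at $a=2$. This gives
the extension and the bound. The last assertion follows by analytic
continuation from large $a$.
\end{proof}

\subsection{Shifting the sample size}
\label{sec4.2}

We will use the condition
\begin{equation}
\label{blow}
E_P(\zeta(\alpha_m)^m)=\infty\quad\hbox{for every $m$ such that }\alpha_m>0 .
\end{equation}
A regular prior satisfies it, and has $\alpha_m=\alpha_1$ for all $m\ge1$.

\begin{proposition}
\label{propshift}
Assume (\ref{blow}). There is a thick set $\cT$ such that for each $t\in\cT$
there is an exchangeable partition of $\{1,2,3,4\}$ whose probability function
$\vp^t$ satisfies
\begin{equation}
\label{shift}
\sigma(t+n)\sum_jw(\mu_j)\vp^t(\mu+e_j)
=\big(F(\mu)+V(t)-V(t+n)\big)\vp^t(\mu)
\end{equation}
for all samples $\mu$ of size $n\in\{1,2,3\}$. Moreover:

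{\rm (a)} If $\alpha_m=\alpha_1$ for all $m\ge 1$, then $V(t)/t$ is constant on
$(3,\infty)$.

{\rm (b)} If $\sigma$ is finite and positive on $[4,\infty)$, then $V(t)/t$ is
bounded on $\cT$.
\end{proposition}

\begin{proof}
We condition on $\rho=a\1^m$ and pass to a limit in which $ma\to t$. There are
two cases.

\emph{Case I: some $\alpha_m$ is positive.} For each such $m$ we take
$t=m\alpha_m$, and we let $a\downarrow\alpha_m$ with $m$ fixed. These values of
$t$ increase to infinity and are at most $m$, so they form a thick set.

\emph{Case II: all the $\alpha_m$ vanish.} For each $t\in\NN$ we take $a=t/m$,
and we let $m\to\infty$.

In both cases we discard the values $t<4$ and those for which one of
$t,\dots,t+3$ is a pole of $\sigma$. The set $\cT$ that remains is thick.

\smallskip

Let $p=p_1(\rho)$. In Case I, $E_P(\zeta(a)^m)\to\infty$ by (\ref{blow}), while
$E_P(\zeta(a)^{m-1})\le E_P(\zeta(a)^m)^{1-1/m}$. So (\ref{zeta}) gives $mp\to0$.
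In Case II one has $mp\le1$ and $f(a+1)\to f(1)=0$. By Proposition
\ref{propreal}(d), equation (\ref{mart}) holds at $\rho$, where it reads
$$
mf(a)\big(1+\sigma(ma)p\big)=V(ma)+\sigma(ma)\,mp\,f(a+1).
$$
In both cases $p\to0$ and the last term tends to $0$. So, eventually $a$ is not
a pole of $f$, and
\begin{equation}
\label{energy}
mf(a)\to V(t).
\end{equation}

Consider the Markov chain $(\lambda^n)$ which starts at $\lambda^0=\rho$ and
jumps from $\lambda$ to $\lambda+e_j$ with probability $p_j(\lambda)$, and to
$(\lambda,1)$ with the remaining probability. Group its steps according to the
coordinate that they increase or create. A path ending at $\lambda$ has
probability $\vp(\lambda)/\vp(\rho)$. Hence this partition of the steps is
exchangeable, and each step falls on a coordinate of $\rho$ with probability
$mp$. Let $\mu^n$ be the vector of the sizes of its classes after $n$ steps. Then
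$$
F(\lambda^n)=mf(a)+F(\mu^n)+R_n,\qquad
R_n=\sum\big(f(a+\mu^n_j)-f(a)-f(\mu^n_j)\big),
$$
where the sum is over the classes which fall on coordinates of $\rho$. Let
$n\le4$. In Case I, $R_n$ is bounded by (\ref{energy}), and it vanishes outside
an event of probability at most $4mp\to0$. In Case II, (\ref{energy}) gives
$f(a)\to0$, so $R_n\to0$ uniformly. Thus $R_n\to0$ in $L^1$. Equation
(\ref{mart}) says that, for $n\le3$,
$$
\sigma(ma+n)\,E\big(F(\lambda^{n+1})-F(\lambda^n)\,\big|\,
\lambda^0,\dots,\lambda^n\big)=F(\lambda^n)-V(ma+n).
$$
We integrate it over the event that the first $n$ steps form a given partition,
and we take the limit along a subsequence on which the law of the partition of
the first four steps converges. This gives (\ref{shift}).

\smallskip

By (\ref{energy}), for $t\in\cT$ the ratio $V(t)/t$ equals $f(\alpha_m+)/\alpha_m$
in Case I, and $\lim_j jf(1/j)$ in Case II. So (b) follows from Proposition
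\ref{propreal}(d). Under the hypothesis of (a), $V(t)/t$ is constant on $\cT$,
and $\cT$ is a progression $\tau\NN$ with a thin set removed. Then
$V(\cdot+\tau)-V$ is constant on a thick set. By Lemma \ref{lemN}(i) and
Proposition \ref{propreal}(b), $V$ is affine, and (a) follows.
\end{proof}

Let us draw some scalar equations from (\ref{shift}). Write
$$
\sigma_n=\sigma(t+n),\quad v_n=V(t)-V(t+n),\quad g_n=\vp^t(n),\quad
w_n=w(n),\quad z_n=\Delta^nf(0),
$$
so that $g_1=1$ and $z_3=w_2-2$. Let $\overline F_n$ be the mean of $F$ on the
restriction of the partition to $\{1,\dots,n\}$. Since
$f(a)=\sum_i\binom ai z_i$, and $i$ given elements are in the same class with
probability $g_i$, we have
$$
\overline F_1=0,\quad \overline F_2=g_2,\quad \overline F_3=3g_2+z_3g_3,\quad
\overline F_4=6g_2+4z_3g_3+z_4g_4 .
$$
Equation (\ref{shift}) at $\mu=(n)$, and its sum over the partitions of
$\{1,\dots,n\}$, give
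\begin{equation}
\label{scalar}
\sigma_nw_ng_{n+1}=(f(n)+v_n)g_n,\qquad
\sigma_n(\overline F_{n+1}-\overline F_n)=\overline F_n+v_n,\qquad n=1,2,3 .
\end{equation}
For $n=1$ both say that $\sigma_1g_2=v_1$. For $n=2$ they then become
\begin{equation}
\label{two}
w_2\,\sigma_1\sigma_2g_3=(1+v_2)v_1,\qquad
z_3\,\sigma_1\sigma_2g_3=\sigma_1v_2+(1-2\sigma_2)v_1 .
\end{equation}
Therefore
\begin{equation}
\label{three}
w_2\big(\sigma_1v_2+(1-2\sigma_2)v_1\big)=(w_2-2)(1+v_2)v_1 .
\end{equation}
In particular, if $V$ is affine with slope $-\eps\ne0$, then $v_n=n\eps$ and
\begin{equation}
\label{slope}
w_2\,(\sigma_2-\sigma_1+\eps)=1+2\eps .
\end{equation}

\subsection{Identification of the prior and the index}
\label{sec4.3}

\begin{proposition}
\label{propid}
Assume (\ref{blow}), that $w(2)>1$, and that $V(t)=-\eps t$ for a constant
$\eps$. Then $\sigma(n)=(\theta+n)/q$ and the conclusions of Theorem \ref{thm2}
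hold, for some $\alpha\in[0,1)$, $\theta>-\alpha$ and $q>\alpha$.
\end{proposition}

\begin{proof}
At $\lambda=\1^n$ equation (\ref{mart}) is $\sigma(n)p_1(\1^n)=\eps$. So
$\eps\ne0$, because $\sigma$ cannot vanish on a thick set. By (\ref{slope}) and
Lemma \ref{lemN}, $\Delta\sigma$ is constant and then $\sigma$ is affine. By
Proposition \ref{propreal}(c), equation (\ref{mart}) holds for all samples. Since
$0<np_1(\1^n)<1$, we get $\sigma(n)/\eps>n$ for all $n\ge1$. Thus
$$
\frac{\sigma(n)}{\eps}=\frac{\theta+n}{1-\alpha}\qquad
\hbox{with }0\le\alpha<1,\ \theta>-\alpha .
$$
Put $q=(1-\alpha)/\eps$, so that $\sigma(n)=(\theta+n)/q$. Now (\ref{slope})
gives $w(2)=1+(q-\alpha)/(2-\alpha)$, and so $q>\alpha$. Equation (\ref{mart})
becomes
\begin{equation}
\label{final}
(\theta+n)\sum_jw(\lambda_j)\vp(\lambda+e_j)
=\vp(\lambda)\sum_j\big(qf(\lambda_j)+(1-\alpha)\lambda_j\big).
\end{equation}
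Let $\vp^\circ$ be the probability function of the PDP$(\alpha,\theta)$, for
which $p_j(\lambda)=(\lambda_j-\alpha)/(\theta+n)$. By (\ref{wcirc}) the pair
$(\vp^\circ,f^\circ)$ also satisfies (\ref{final}).

\smallskip

Call $\sum_j(\lambda_j-1)$ the depth of $\lambda$, and let $D=\vp-\vp^\circ$. We
show by induction on $d$ that $D=0$ on the samples of depth at most $d$, and
that $w=w^\circ$ on $\{0,\dots,d\}$. The case $d=0$ holds because
$p_1(\1^n)=(1-\alpha)/(\theta+n)$ and
$\vp(\1^{n+1})=\vp(\1^n)(1-np_1(\1^n))$.

Assume it for $d$. By (\ref{add}), $D(d+2)=D(d+1)-D(d+1,1)=0$. So (\ref{final})
at the sample $(d+1)$ gives $w(d+1)=w^\circ(d+1)$. A sample $\mu$ of depth $d$
has entries at most $d+1$, and therefore (\ref{add}) and (\ref{final}) give
\begin{equation}
\label{hom}
\sum_jD(\mu+e_j)=0,\qquad
\sum_{j:\,\mu_j\ge2}\big(w^\circ(\mu_j)-1\big)D(\mu+e_j)=0 .
\end{equation}
Suppose that $D(\lambda)\ne0$ for some $\lambda$ of depth $d+1$. Choose it with
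as few entries larger than $1$ as possible and, subject to this, with the least
such entry $a$ as small as possible. Let $\mu$ be obtained by lowering this
entry to $a-1$. If $a=2$, the terms with $\mu_j\ge2$ in the first sum of
(\ref{hom}) vanish by the choice of $\lambda$, and the others are equal to
$D(\lambda)$. If $a\ge3$, the only term of the second sum which does not vanish by
the choice of $\lambda$ is $(w^\circ(a-1)-1)D(\lambda)$, and $w^\circ(a-1)>1$. In
both cases $D(\lambda)=0$, a contradiction. This completes the induction.

\smallskip

So $P$ is the PDP$(\alpha,\theta)$ and $f=f^\circ$ on the integers. From
$\sigma=c/\Delta c$, the weight $c(n)$ is proportional to $(\theta+n)_q$ for
$n\ge4$. Let $Z_n^\circ$ be the posterior mean of $\mH_q$. We compare (\ref{sum})
for $Z$ and for $Z^\circ$, and find $C_1>0$ such that $Z_n-C_1Z_n^\circ$ is
deterministic for $n\ge4$. Letting $n\to\infty$ gives $G=C_0+C_1\mH_q$. Since
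$1/c(n)=Z(\1^n)-Z(2,\1^{n-2})$, the proportionality holds for all $n\ge2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
A regular prior satisfies (\ref{blow}) and the hypothesis of Proposition
\ref{propshift}(a), and (\ref{transfer}) gives $w(2)>1$. So Proposition
\ref{propid} applies.
\end{proof}

\section{The entropy and the Gini indexes under an arbitrary prior}
\label{sec5}

In Sections \ref{sec5.1}--\ref{sec5.3} we take $c(n)=(\theta+n)_q$ with $q\in\NN$
and $\theta>-1$, and $P$ only satisfies (\ref{unb}). By Proposition
\ref{propreal}(a) and Lemma \ref{lemN},
$$
\sigma(t)=(\theta+t)/q ,
$$
so $V$ has no poles on $(3,\infty)$. We put $\eps(t)=V(t)-V(t+1)$, which belongs
to $\cN$. We will deduce the three hypotheses of Proposition \ref{propid}.

\subsection{Meromorphic continuation}
\label{sec5.1}

For $k\in\NN$ and a sequence $x=(x(a):a\ge0)$, define an operator on symmetric
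functions of samples, the empty one included, by
$$
(U^k_xg)(\lambda)=\sum_jx(\lambda_j)\,g(\lambda+ke_j)+x(0)\,g(\lambda,k).
$$
For $k=1$ these are weighted versions of the branching operator of the Kingman
graph, compare with \cite{petrov}. In a commutator, the terms which act on two
different coordinates cancel. So
\begin{equation}
\label{bracket}
U^k_xU^l_{x'}-U^l_{x'}U^k_x=U^{k+l}_{[x,x']},\qquad
[x,x'](a)=x(a)x'(a+k)-x'(a)x(a+l).
\end{equation}
Let $\fr_k$ be the space of those $x$ for which there is a sequence $\xi$ with
$U_x^k\vp(\lambda)=\xi(|\lambda|)\vp(\lambda)$ for all $\lambda$. We call $\xi$
the multiplier of $x$.

\begin{lemma}
\label{lemLie}
If $x\in\fr_k$ and $x'\in\fr_l$ have multipliers $\xi$ and $\xi'$, then $[x,x']$
belongs to $\fr_{k+l}$ and has multiplier $[\xi,\xi']$. An element of $\fr_k$
vanishes if and only if its multiplier vanishes. Moreover $\dim\fr_k\le2$.
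\end{lemma}

\begin{proof}
The first assertion follows from
$U^k_xU^l_{x'}\vp(\lambda)=\xi(n)\xi'(n+k)\vp(\lambda)$, where $n=|\lambda|$. The
second one follows from the equations at $\emptyset$ and at $(a)$, $a\ge1$, which are
\begin{equation}
\label{oneblock}
x(0)\vp(k)=\xi(0),\qquad x(a)\vp(a+k)+x(0)\vp(a,k)=\xi(a)\vp(a).
\end{equation}
Finally, if $x(0)=x(1)=0$, the equations at $\emptyset$ and at the samples $\1^n$
give $\xi=0$, and so $x=0$.
\end{proof}

Let $c(0)$ be the value of the polynomial $c$ at $0$, and put
$\beta(0)=c(0)E_P(G)$. Then (\ref{sum}) says that $F\vp=\beta(n)\vp-c(n)\tvp$ on
samples of any size $n\ge0$. By (\ref{add}), the operator $U=U^1_x$ with
$x\equiv1$ fixes $\vp$ and $\tvp$. Its commutator with the multiplication by $F$ is
$U^1_{\Delta f}$, and its commutator with $U_{x'}^k$ is $U^{k+1}_{\Delta x'}$.
So, by induction,
$$
U^k_{\Delta^kf}\,\vp=\Delta^k\beta(n)\,\vp-\Delta^kc(n)\,\tvp,\qquad k\ge1 .
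$$
Put $K=q+1$. As $c$ has degree $q$, we conclude that
\begin{equation}
\label{inr}
\Delta^kf\in\fr_k,\ \hbox{ with multiplier }\Delta^k\beta,\quad
\hbox{for all }k\ge K .
\end{equation}

\begin{proposition}
\label{propmero}
The functions $w$ and $\eps$ extend meromorphically to $\CC$, and condition
(\ref{blow}) holds.
\end{proposition}

\begin{proof}
Let $x=\Delta^Kf$ and $\xi=\Delta^K\beta$. Then $x=\Delta^qw$ is in $\cN$, and by
(\ref{oneblock}) the sequence $\xi$ is also interpolated by an element of $\cN$.

The three brackets $[\Delta^ix,\Delta^{5-i}x]$, $i=0,1,2$, belong to
$\fr_{2K+5}$. Their values at $a$ are the quadratic forms
$$
Q_i=\Delta^ix(a)\,\Delta^{5-i}x(a+K+i)-\Delta^{5-i}x(a)\,\Delta^ix(a+K+5-i)
$$
in the variables $X_j=x(a+j)$. These forms contain no squares. They are linearly
independent, because $X_0X_{K+i}$ appears in $Q_i$ but not in $Q_{i'}$ for
$i'>i$. Since $\dim\fr_{2K+5}\le2$, there is a nonzero quadratic form $Q$ without
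squares such that
$$
Q\big(g(a),g(a+1),\dots,g(a+K+5)\big)=0
$$
for $g=x$ and all integers $a\ge0$. By Lemma \ref{lemLie} this also holds for
$g=\xi$, and by Lemma \ref{lemN} both are identities in $\cN$.

Let $X_j$ be the first variable that appears in $Q$, and write $Q=X_jL+Q'$, where
the linear form $L\ne0$ and the form $Q'$ only contain later variables. If $L$
does not vanish identically along $g$, we solve $Q=0$ for $X_j$. Otherwise we
solve $L=0$ for its first variable. Either way, $g(z)$ is a rational function of
$g(z+1),g(z+2),\dots$ whose denominator is not identically zero. This continues
$g$ to the left, one strip at a time. So $x$ and $\xi$ are meromorphic on $\CC$.
From $V=\beta-\sigma\Delta\beta$ we get, first at the integers and then in $\cN$,
$$
\Delta^q\eps(t)=\sigma(t)\Delta\xi(t)+\frac Kq\,\xi(t+1)-\xi(t).
$$
This relation and $\Delta^qw=x$ continue $\eps$ and $w$ to $\CC$ in the same way.

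\smallskip

Now $f(a)=f(a+1)-w(a)$ and $V(t)=V(t+1)+\eps(t)$ show that $f$ and $V$ extend
meromorphically to $(0,\infty)$. Assume $\alpha_m>0$, and let $l\le m$ be such
that $\alpha_{l-1}<\alpha_l=\alpha_m$. The function $a\mapsto\vp(a\1^l)$ is the
Laplace transform of a positive measure, and by (\ref{zeta}) its abscissa of
convergence is $\alpha_l$. For large $a$, equation (\ref{mart}) gives
$$
\big(lf(a)-V(la)\big)\,\vp(a\1^l)=l\,\sigma(la)\,w(a)\,\vp(a\1^l+e_1).
$$
The right hand side is meromorphic on $(\alpha_{l-1},\infty)$ and is not
identically zero. Hence $\vp(a\1^l)$ continues meromorphically through
$\alpha_l$. By Landau's theorem (Chapter II, Theorem 5b in \cite{widder}), the
abscissa of convergence of the Laplace transform of a positive measure is a
singular point. So it is a pole, and
$E_P(\zeta(\alpha_m)^m)\ge E_P(\zeta(\alpha_l)^l)=\infty$.
\end{proof}

\subsection{The function $V$ is affine}
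\label{sec5.2}

Proposition \ref{propshift} is now available. We cannot use its part (a), since
the $\alpha_m$ could be different. Instead we use the equations (\ref{scalar})
for $n=3$.

\begin{lemma}
\label{lemconst}
The function $\eps$ is a nonnegative constant.
\end{lemma}

\begin{proof}
For $t\in\cT$ one has $\eps(t)=\sigma_1g_2\ge0$, so we only need to show that
$\eps$ is constant. Write $\eps_i=\eps(t+i)$, so that
$v_n=\eps_0+\dots+\eps_{n-1}$. Polynomial relations between these functions which
hold on $\cT$ hold identically, by Lemma \ref{lemN}. The first equations in
(\ref{scalar}) give
\begin{equation}
\label{prod}
w_2w_3\,\sigma_1\sigma_2\sigma_3\,g_4=(f(3)+v_3)(1+v_2)v_1 .
\end{equation}
If $w_2w_3=0$, one of $v_1,v_2,v_3$ is constant. Then $\eps$ is periodic, hence
constant. So assume $w_2w_3\ne0$, and put
$$
y=t+\theta+1,\qquad A=qz_3/w_2,\qquad B=q^2z_4/(w_2w_3).
$$
Then $q\sigma_n=y+n-1$. Let $Y=qz_3\sigma_1\sigma_2g_3$. By (\ref{two}),
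\begin{equation}
\label{Y3}
Y=y(\eps_1-\eps_0)+(q-2)\eps_0=A(1+v_2)\eps_0 .
\end{equation}
We multiply the second equation in (\ref{scalar}) for $n=3$ by $y(y+1)$, and use
$yg_2=q\eps_0$ and $y(y+1)z_3g_3=qY$. This gives
$$
q^2z_4\sigma_1\sigma_2\sigma_3g_4=y(y+1)v_3+3(y+1)(q-2-y)\eps_0+(q-3y-6)Y .
$$
By (\ref{prod}) and (\ref{Y3}), this is
\begin{equation}
\label{Y4}
y(y+1)(\eps_2-2\eps_1+\eps_0)+(q-3)Y=B(f(3)+v_3)(1+v_2)\eps_0 .
\end{equation}

\emph{Case $A\ne0$.} We first show that $\eps$ is rational. This is clear if
$A\eps_0\equiv y$. Otherwise (\ref{Y3}) gives $\eps_1=R(y,\eps_0)$ and
$\eps_2=R(y+1,\eps_1)$, where
$$
R(y,u)=u\,\frac{y+2-q+A+Au}{y-Au}.
$$
Substituting in (\ref{Y4}) we get a rational equation between $y$ and
$u=\eps_0$. It is not trivial. Indeed, let $u\to\infty$ with $y$ large and fixed.
Then
$$
\eps_1\sim-u,\qquad \eps_2\sim u,\qquad v_3\sim u,\qquad
1+v_2\to(q-2-2y)/A .
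$$
So the left side of (\ref{Y4}) is equivalent to
$(4y(y+1)+(q-3)(q-2-2y))\,u$, while the right side is zero or of exact order
$u^2$. Thus $\eps$ is algebraic. It is meromorphic on $\CC$, so it is rational.

If $\eps$ had poles, at one with largest real part the last member of (\ref{Y3})
would have a pole of higher order than the middle one. So $\eps$ is a polynomial.
If its degree were $d\ge1$, these members would have degrees $2d$ and at most $d$
respectively. So $\eps$ is constant.

\smallskip

\emph{Case $A=0$.} Now $f(3)=3$, $Y=0$ and $y\eps_1=(y+2-q)\eps_0$. By Lemma
\ref{lemN}(ii), the solutions of this recursion in $\cN$ are the multiples of any
nonzero one. If $q=2$, then $\eps$ is constant.

If $q=1$, then $\eps=Cy$, so $V(t)=-Ct^2/2+O(t)$. Proposition
\ref{propshift}(b) forces $C=0$.

If $q\ge3$, then $\eps=C/((y-1)(y-2)\cdots(y+2-q))$, and the left side of
(\ref{Y4}) equals $(q-1)(q-2)\eps_0$. If $C\ne0$, it follows that
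$(3+v_3)(1+v_2)$ is constant. But as $t\to\infty$ this product is
$3+(9+o(1))\eps_0$, where $\eps_0\to0$ and $\eps_0\ne0$. So again $C=0$.
\end{proof}

By Proposition \ref{propreal}(b) and (c), we have $V(t)=V_0-\eps t$ for a
constant $V_0$, and (\ref{mart}) holds for all samples.

\subsection{Proof of Theorem \ref{thm1}}
\label{sec5.3}

\begin{lemma}
\label{lempos}
One has $\eps>0$.
\end{lemma}

\begin{proof}
Suppose that $V\equiv V_0$. Equation (\ref{mart}) at the sample $(1)$ gives
$V_0=-\sigma(1)\vp(2)\ne0$. Comparing (\ref{mart}) with (\ref{mart0}) we get
$\beta-\sigma\Delta\beta=V_0$ for $n\ge1$. So $\beta(n)=V_0+Cc(n)$ for $n\ge1$
and some constant $C$. Since $\beta(n)=c(n)E_P(G)$ for $n=0$ and $n=1$,
$$
\gamma:=\beta(0)-V_0-Cc(0)=V_0\Big(\frac{c(0)}{c(1)}-1\Big)
=-\frac{qV_0}{\theta+q}\ne0 .
$$
Thus, for $k\ge K$, the multiplier $\Delta^k\beta$ in (\ref{inr}) equals
$(-1)^k\gamma$ at $0$ and vanishes elsewhere. By (\ref{oneblock}),
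\begin{equation}
\label{dust}
\Delta^kf(0)\,\vp(k)=(-1)^k\gamma,\qquad
\Delta^kf(a)\ne0\ \hbox{ for all integers }a\ge0 .
\end{equation}

Let $x=\Delta^Kf$. The multiplier of $[x,\Delta x]$ is zero, so by Lemma
\ref{lemLie},
$$
x(a)\,\Delta x(a+K)=\Delta x(a)\,x(a+K+1),\qquad a\ge0 .
$$
For $g=x/\Delta x$ this says that $g(a+K)=g(a)-1$. The sequence $g(a)+a/K$ is
then periodic, and it agrees with an element of $\cN$ for large $a$. So it is
constant, and we may write $g(a)=-(a+K+\eta)/K$. Hence
$x(a+1)/x(a)=(a+\eta)/(a+\eta+K)$, and $x(a)$ is a nonzero multiple of
$1/(a+\eta)_K$. Since $x=\Delta^qw$, on the integers $a\ge0$ we get
$$
w(a)=\frac{C'}{a+\eta}+\hbox{a polynomial of degree less than }q,\qquad C'\ne0 .
$$
Therefore $\Delta^kf(0)=C'(-1)^{k-1}(k-1)!/(\eta)_k$ for $k\ge K$, and
(\ref{dust}) gives $\vp(k+1)/\vp(k)=(k+\eta)/k$. Equation (\ref{mart}) at the
sample $(k)$ now shows that
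$$
f(k)=V_0+\sigma(k)\,w(k)\,(k+\eta)/k
$$
is a rational function of $k\ge K$. But, by summing $w$, we see that $f(k)$ is a
polynomial plus $C'\log k+o(1)$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
Condition (\ref{blow}) holds by Proposition \ref{propmero}. By Lemma
\ref{lempos} and (\ref{slope}),
\begin{equation}
\label{w2}
w_2\,(1/q+\eps)=1+2\eps .
\end{equation}
As $q\ge1$ and $\eps>0$, this gives $w_2>1$. It remains to see that $V_0=0$.

By (\ref{mart}), the function $\vp$ itself satisfies (\ref{shift}) with $t=0$,
provided that $V(t)-V(t+n)$ is replaced by $v_n=\eps n-V_0$. So (\ref{three})
holds with these $v_n$ and with $\sigma_n=\sigma(n)$, and $v_1=\sigma(1)\vp(2)$.
We write $v_2=2v_1+V_0$ on the left side of (\ref{three}) and $v_2=2\eps-V_0$ on
the right side. Relation (\ref{w2}) is equivalent to
$w_2(1-2/q)=(w_2-2)(1+2\eps)$, and so we are left with
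$$
V_0\,\sigma(1)\,\big(w_2+(w_2-2)\vp(2)\big)=0 .
$$
The last factor is positive because $w_2>1$ and $0<\vp(2)<1$. Hence $V_0=0$ and
Proposition \ref{propid} applies. Its parameters $q$ and $\theta$ are determined
by $\sigma$, so they are the given ones.
\end{proof}

\subsection{On the hypotheses}
\label{sec5.4}

Condition (\ref{unb}) excludes the symmetric Dirichlet priors on a fixed number
of species. They correspond to $\alpha<0$, and they also have local increments.

\medskip

The second inequality in (\ref{transfer}) cannot be dropped from Theorem
\ref{thm2}. For the PDP$(\alpha,\theta)$ with $\alpha>0$, let $k^n$ be the number
of entries of $\pi^n$ and let $G=\lim_nk^n/n^\alpha$ be the $\alpha$-diversity,
see Chapter 3 of \cite{pitmanbook}. Its posterior mean is
$(k^n+\theta/\alpha)/(\theta+n)_\alpha$. This estimator has local increments, and
$Z(2,2)=Z(3,1)$.

\medskip

We leave two questions open. The first one is whether regularity can be removed
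from Theorem \ref{thm2}. The argument of Section \ref{sec5.1} uses that the
weight is a polynomial. The second one is whether it is enough to assume
(\ref{local}) at the times of discovery of new species, that is, when $N_n=1$.

\end{document}
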